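\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\lead}[1]{\textbf{#1.}}
\newcommand{\arx}[1]{\href{https://arxiv.org/abs/#1}{arXiv:#1}}
\title{The Four-Role Privacy Curve of an Audit Receipt\\Without Query Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A recorder publishes a receipt that determines a binary word when combined with one of four private roles. A reader of the receipt learns one coordinate free and buys a second with probability at most $b$. Alpay and Alpay found the least identification probability that the recorder can enforce on a uniform binary linear code of dimension at least two. It is $(1+b)/2$ when each set of four codewords is halved by some coordinate, and $\min(1/2+b/3,3/4)$ in all other cases. For $0<b<3/4$ they also determined which full-support priors on four or more words have the second value. We give a short direct proof of their whole theorem. An explicit reader and a count of correct guesses replace linear programming duality, the analysis over query prices and the compactness argument. For $0<b<3/4$ the same reader shows that the excess over the second value is at least proportional to the distance from those priors. It also yields their exact curve for three bits tilted by a pairwise parity.
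\end{abstract}

\section{Introduction}
A public receipt narrows a logged event to at most four candidates, and two confidential bits select the true one. A reader who lacks those bits may ask for one coordinate of the event and pay for another. The recorder wants the reader's final guess to be right as seldom as possible.

Take the four equally likely words $000,100,010,001$. Any first question cuts off one word, so a free guess is right half the time. Paying when the answer leaves three words costs $3/4$ and gains $1/4$. This traces the curve
\[
 H(b)=\min\{1/2+b/3,\ 3/4\}.
\]
The main theorem of Alpay and Alpay \cite[Thm.~10]{AA} says when this curve is optimal. Its content is that unequal weights on the candidates cannot help the recorder, and that in the rising part of the curve they strictly hurt. Their proof puts a price on the second question and passes to the dual problem.

We write down the reader instead. It separates the two likeliest candidates, then tosses a biased coin to decide whether to test for the third. Its success has a one-line formula that gives both the bound and the case of equality. Section~\ref{sec:main} proves the theorem in this way. Section~\ref{sec:tilt} applies the same reader to correlated fields. Section~\ref{sec:scope} compares the two proofs and credits the ingredients they share.

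\subsection{Security experiment}
The model is that of \cite[Sects.~11--12]{AA}. An event $x$ is drawn from a full-support prior $\pi$ on a set $X\subseteq\mathbb F_2^\ell$ with $|X|\ge4$. A \emph{recorder} is a channel $W(r\mid x)$ to a finite set of receipts such that each receipt can come from at most four events. This is the condition for exact recovery with four private roles: it is clearly necessary, and the rank of $x$ among those events serves as the role.

A \emph{reader} knows $\pi$ and $W$ and sees $r$. It asks for one coordinate of $x$, sees the answer, optionally asks for a second coordinate, and guesses $x$. It may use private coins throughout. Its \emph{cost} is the probability of a second question and its \emph{success} is the probability of a correct guess. For $0\le b\le1$, let $V_b^\pi(W)$ be the largest success at cost at most $b$, and put $M_b(\pi)=\inf_W V_b^\pi(W)$.

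A \emph{quartet} is a four-element subset $Q$ of $X$, and $u_Q$ is the uniform law on it. A quartet is \emph{balanced} if some coordinate equals one on exactly two of its words. Let $K$ be the convex hull of the laws $u_Q$ with $Q$ unbalanced. For a law $p$ on $X$ put
\[
 d(p)=\min_{q\in K}\|p-q\|_\infty ,
\]
with $d\equiv1$ if $K$ is empty. Since $K$ is a polytope, $d$ is convex, takes values in $[0,1]$ and vanishes exactly on $K$.

\section{The exact four-role curve}\label{sec:main}
Parts (a) and (b) below are Theorem~10 of \cite{AA}. Part (c) is a quantitative form of the necessity in (b).

\medskip\noindent\lead{Theorem 1}
\begin{itemize}
\item[(a)] Let $X$ be a binary linear code of dimension at least two and let $\pi$ be uniform. For $0\le b\le1$,
\[
 M_b(\pi)=\begin{cases}(1+b)/2&\text{if all quartets are balanced},\\ H(b)&\text{otherwise}.\end{cases}
\]
In either case one recorder is optimal for all $b$.
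\item[(b)] Let $X$ be any set of at least four binary words, let $\pi$ have full support, and let $0<b<3/4$. Then $M_b(\pi)=H(b)$ if and only if $\pi\in K$. The weights of any mixture expressing $\pi\in K$ give an optimal recorder by formula~(\ref{eq:recorder}).
\item[(c)] Under the assumptions of (b),
\[
 M_b(\pi)\ \ge\ H(b)+\tfrac16\min\{b,\,3-4b\}\,d(\pi).
\]
\end{itemize}

\subsection{Converse: an explicit reader}
\lead{Lemma 2} Let the event have law $p$ on a quartet $Q=\{x_1,x_2,x_3,x_4\}$, with masses $p_1\ge p_2\ge p_3\ge p_4\ge0$. Put $s=p_1+p_2$ and $t=p_1+p_2+p_3$.
\begin{itemize}
\item[(i)] If $Q$ is balanced and $0\le b\le1$, some reader has cost $b$ and success $(1+b)/2$.
\item[(ii)] For any $Q$ and $0\le b\le t$, some reader has cost at most $b$ and success $b+(1-b/t)s$.
\end{itemize}
\lead{Proof} (i) Ask a balancing coordinate, which leaves two words. With probability $b$ ask a coordinate where they differ. Otherwise choose between them by a fair coin.

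(ii) Ask a coordinate where $x_1$ and $x_2$ differ, and let $y$ be the one that matches the answer. If $x_3$ matches it too, then with probability $b/t$ ask a coordinate where $y$ and $x_3$ differ, and guess whichever of them matches. In all other cases guess $y$.

This reader is always right on $x_1$ and $x_2$, is right on $x_3$ with probability $b/t$, and never guesses $x_4$. Its success is $s+(b/t)(t-s)=b+(1-b/t)s$. The only answer on which it may pay excludes $x_1$ or $x_2$, so that answer has probability at most $1-p_2\le1-p_4=t$. Hence the cost is at most $b$.\hfill$\square$

\medskip
We have $t\ge3/4$, and $2s-1=(p_1-p_4)+(p_2-p_3)\ge p_1-p_4\ge\|p-u_Q\|_\infty$. So for $0\le b\le3/4$ the success in (ii) is at least
\begin{equation}
 b+\Big(1-\frac{4b}3\Big)s\ \ge\ H(b)+\frac{3-4b}6\,\|p-u_Q\|_\infty .\label{eq:key}
\end{equation}

\subsection{Achievability: counting correct guesses}
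\lead{Lemma 3} If the event is uniform on a quartet $Q$, a reader of cost $c$ has success at most $(1+c)/2$. If $Q$ is unbalanced, its success is at most $\min\{1/2+c/3,\,3/4\}$.

\medskip\noindent\lead{Proof} The three bounds are affine in $c$, so we may fix the reader's coins. The first answer divides $Q$ into at most two classes, and the reader is right on at most two words of each. Let $m$ count the classes in which it is right on two. The success is at most $1/2+m/4$. Each of these $m$ classes has at least two words and receives a second question, so $c\ge m/2$. If $Q$ is unbalanced, such a class has at least three words, so $m\le1$ and $c\ge3m/4$.\hfill$\square$

\subsection{Proof of Theorem 1}
\lead{Lower bounds} Fix a recorder. At each receipt $r$ of positive probability, choose a quartet $Q_r$ that contains the support of the posterior $p^r$. Run a reader from Lemma~2 with the same $b$ at every receipt. The total cost is then at most $b$. If all quartets are balanced, (i) gives success $(1+b)/2$. In general (\ref{eq:key}) gives success at least $H(b)$ for $b\le3/4$, and the reader for $b=3/4$ serves for all larger budgets.

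Now let $0<b<3/4$. If $Q_r$ is balanced, the reader in (i) exceeds $H(b)$ by $b/6\ge b\,d(p^r)/6$. If not, then $u_{Q_r}\in K$, and by (\ref{eq:key}) the reader in (ii) exceeds $H(b)$ by at least $(3-4b)\,d(p^r)/6$. The posteriors average to $\pi$ and $d$ is convex, so the average of $d(p^r)$ is at least $d(\pi)$. This proves (c), and with it $M_b(\pi)>H(b)$ for $\pi\notin K$.

\medskip\noindent\lead{Upper bounds} Given a mixture $\pi=\sum_Q w_Qu_Q$ over quartets, publish $Q$ with probability
\begin{equation}
 W(Q\mid x)=\frac{w_Q}{4\pi(x)}\quad\text{for }x\in Q,\label{eq:recorder}
\end{equation}
and keep the rank of $x$ in $Q$. The mixture identity says that each row sums to one. Receipt $Q$ has probability $w_Q$ and posterior $u_Q$. The affine bounds of Lemma~3 survive averaging over receipts, however the reader divides its budget among them. Thus $V_b^\pi(W)\le(1+b)/2$ for all $b$, and $V_b^\pi(W)\le H(b)$ for all $b$ if the mixture uses only unbalanced quartets. This completes (b).

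For (a), take any quartet $Q$ of the code, unbalanced if there is one. The uniform prior is the average of $u_{Q+z}$ over $z\in X$. Translation only complements coordinates, so the translates of an unbalanced quartet are unbalanced. The recorder (\ref{eq:recorder}) therefore meets the lower bound at every budget.\hfill$\square$

\section{What changes when two fields are correlated?}\label{sec:tilt}
The two lemmas also give the parity curve of \cite[Sect.~12]{AA}, which is derived there by interpolating price functions. Let $X=\mathbb F_2^3$, let $\chi(x)$ be the $\pm1$ parity of two fixed distinct coordinates, and for $0\le e\le1$ put
\[
 J_e(b)=\min\Big\{\frac{1+b}2,\ \frac12+\frac e6+\frac b3,\ \frac{3+e}4\Big\}.
\]
This is the broken line through $(0,\frac12)$, $(e,\frac{1+e}2)$ and $(\frac{3+e}4,\frac{3+e}4)$, continued horizontally.

\medskip\noindent\lead{Corollary 4} If $\pi$ has full support on $\mathbb F_2^3$ and $e=|\mathbb E_\pi\chi|$, then $M_b(\pi)\ge J_e(b)$ for $0\le b\le1$. If $\pi=(1+\epsilon\chi)/8$ with $|\epsilon|<1$, one recorder attains $J_{|\epsilon|}(b)$ for all $b$.

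\medskip\noindent\lead{Proof} The four distinct words of an unbalanced quartet have total Hamming distance at most three from their coordinatewise majority. They therefore form a translate of $T=\{000,100,010,001\}$, and two of them have each parity.

Fix a recorder, choose $Q_r$ as before, and put $h_r=|\mathbb E_{p^r}\chi|$. The average $h$ of $h_r$ is at least $e$. If $Q_r$ is unbalanced, its two parity pairs have masses $(1\pm h_r)/2$, so $s\ge(1+h_r)/2$ and $t\ge(3+h_r)/4$. By Lemma~2(ii), success at least $(1+h_r)/2$ is available at cost at most $h_r$, and success at least $(3+h_r)/4$ at cost at most $(3+h_r)/4$. Lemma~2(i) gives the same two statements for balanced $Q_r$. Averaging over $r$, and using $V_0^\pi(W)\ge1/2$, shows that $V_b^\pi(W)\ge J_h(b)$ at the three vertices of $J_h$. Readers can be mixed, so $V_b^\pi(W)$ is concave and nondecreasing in $b$. Hence $V_b^\pi(W)\ge J_h(b)\ge J_e(b)$ throughout.

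For the tilted prior, $e=|\epsilon|$. Apply (\ref{eq:recorder}) with weight $(1-e)/8$ on each translate of $T$ and weight $e$ on a parity class $P$ of largest mass. At conditional cost $c$, Lemma~3 bounds the success by $(1+c)/2$, $1/2+c/3$ and $3/4$ on a translate. On $P$ the success is at most $(1+c)/2$, and hence also at most $2/3+c/3$ and $1$. Averaging these bounds in the order listed gives the three terms of $J_e$.\hfill$\square$

\section{Scope and prior results}\label{sec:scope}
\lead{What the direct proof removes} The proof in \cite{AA} has four steps that are absent here. It converts the budget into a price by linear programming duality. It proves an inequality at every price, after showing that three words of an unbalanced quartet can each be isolated. It locates the unique optimal price to analyze equality. Finally it uses Carath\'eodory's theorem and compactness to obtain an optimal recorder to which that analysis applies. Lemma~2(ii) makes no use of the shape of the quartet, and (\ref{eq:key}) replaces the first three steps. Its remainder term gives a gap that is uniform over recorders, which replaces the fourth.

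\medskip\noindent\lead{Relation to prior work} The model, Theorem~1(a,b) and Corollary~4 are due to Alpay and Alpay. So are the reader for balanced quartets, the recorders built from translates and the separation of the two likeliest words. Paying on a fraction of the ambiguous answers is their device for three roles \cite[Thms.~7 and~9]{AA}, and their parity argument uses a paid policy whose success is at least its cost. What is added here is the single reader of Lemma~2(ii), with its coin $b/t$, and the resulting estimates (\ref{eq:key}) and Theorem~1(c). Formula~(\ref{eq:recorder}) is the usual splitting of a prior into posteriors \cite{AM,KG}. Lemma~3 is a count of the leaves of a decision tree. Boreale and Pampaloni \cite{BP} treat general adaptive readers through a Bellman equation, and the condition that all quartets be balanced is a splitter condition in the sense of \cite{NSS}. The proofs above do not rely on any theorem from these papers.

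\medskip\noindent\lead{Reach of the argument} The readers used for Theorem~1 respect the budget at each receipt separately. The theorem therefore also holds when the quota is enforced receipt by receipt. We do not claim that the constant in part (c) is sharp. The Fourier test in \cite{AA} for membership in $K$ on three bits is a separate calculation, and it combines with part (b) unchanged. The three-role curves and the results on exogenous contexts in \cite{AA} are not treated here.

\end{document}
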